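\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}

\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\bY}{{\boldsymbol Y}}
\newcommand{\bZ}{{\boldsymbol Z}}
\newcommand{\beeta}{{\boldsymbol\eta}}
\newcommand{\btheta}{{\boldsymbol\theta}}
\newcommand{\hbtheta}{{\hat\btheta}}
\newcommand{\sbtheta}{{\btheta^*}}
\newcommand{\veps}{\varepsilon}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\HH}{\mathbf H}
\newcommand{\TE}{\mathcal T}
\newcommand{\TEE}{\widehat{\mathcal T}}
\newcommand{\BF}{\mathcal B}
\newcommand{\LI}{\mathcal I}
\newcommand{\DD}{\mathcal D}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}

\begin{document}

\title{Loop Capacity as the Cost of Measuring Transfer Entropy}
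\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transfer entropy is often estimated from a predictive model of the target process, with the source left unmodelled. We determine how much data this requires. The source may be any mixing process, and may react to the target through a given sensor. For models with bounded log-density, we show that the sample size needed to estimate the $L$-lag transfer entropy is $e^{\Gamma L+o(L)}$, where $\Gamma$ is the greatest rate at which information can circulate between source and target. Above this threshold, a log-likelihood ratio with an integrated null likelihood is uniformly consistent. Below it, no procedure can tell a fixed positive transfer entropy from an almost vanishing one, even when the model is known exactly. Without feedback, $\Gamma$ is the Shannon capacity of the model. With full feedback it is the largest attainable entropy rate of the target, and if the target is continuous then no sample size suffices at any lag. For discrete memoryless models the two finite thresholds are the identification capacities of Ahlswede and Dueck.
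\end{abstract}

Transfer entropy (TE), due to Schreiber \cite{Schreiber}, measures how far the past of a source process improves prediction of a target whose own past is known. For jointly Gaussian processes it reduces to Granger causality \cite{BBS}. Barnett and Bossomaier \cite{BB} proposed to estimate it in general as the log-likelihood ratio of two nested \emph{partial} models, which describe the response of the target and say nothing about the source. They suggested that such a model should soften the curse of dimensionality in the number of lags \cite{Runge}. This paper determines, exactly on the exponential scale, when and by how much it does so.

The difficulty lies in the null likelihood. TE refers to the best prediction of the target from its own past, and this depends on the law of the source. The consistency theorem of \cite{BB} tacitly requires that predictor to belong to the nested null model; we shall see that it can otherwise fail, even for the example given there. In the linear Gaussian case the problem is familiar, and is solved by modelling the source as well \cite{BS,GB}. Monte Carlo methods likewise compute TE from a complete model \cite{Das}. With no model, the plug-in estimator has been analysed at fixed order \cite{KS} and for lags growing logarithmically with the sample size $n$ \cite{SF}. The latter is the scale of the classical rule that a process of entropy rate $h$ reveals its blocks up to length $(\log n)/h$ \cite{OW,MS}; see \cite{Han} for minimax bounds on the entropy rate of Markov chains. The closest result that we know for a partial model is that of Goldfeld et al.\ \cite{Goldfeld} (see also \cite{McAllester}). Using capacity-achieving codes, they show that estimating the output entropy of a known Gaussian channel from independent inputs takes a number of samples exponential in the dimension. They do not identify the exponent, and their setting has no feedback.

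Feedback is what separates TE from mutual information, and it changes the answer. We show that $n$ observations support $(\log n)/\Gamma$ lags and no more, where $\Gamma$ is the maximum over sources of the information flowing to the target \emph{plus} the information flowing back. The cost of measuring the flow in one direction is thus set by the flow in both. Past the threshold the data cannot even establish that the TE is appreciably different from zero.

As in \cite{BB} we write $\bx^t=(x_1,\ldots,x_t)$ and $\bx^k_t=(x_{t-k},\ldots,x_{t-1})$.\footnote{All state spaces are standard Borel, logarithms are natural and $\|\cdot\|$ is the $L^1$ norm. The letters $c,C$ denote positive constants that do not depend on the lag or the sample size.} The target $\bX$ and source $\bY$ take values in $S_X$ and $S_Y$. Densities and entropies of target variables are taken relative to a fixed probability measure $\mu$ on $S_X$ and its powers. The partial model, of fixed order $k$, states that given the joint past $X_t$ has density $f(x_t|\bx^k_t,\by^k_t;\btheta)$, where $\btheta$ lies in a bounded Euclidean set $\Theta$. We omit $\btheta$ when it takes its true value $\sbtheta$, and call $Y_{t-1}$ and $X_t$ the \emph{input} and \emph{output} of step $t$. We assume that, for some constant $b$ and all values of the arguments,
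\begin{equation}
	|\log f(\,\cdot\,;\btheta)|\le b\,,\qquad
	|\log f(\,\cdot\,;\btheta)-\log f(\,\cdot\,;\btheta')|\le b\,|\btheta-\btheta'|\,. \label{eq:reg}
\end{equation}
This covers finite-state models with transition probabilities bounded away from zero, logistic spike-train models with bounded covariates, and smooth positive models on compact spaces, such as noisy phase oscillators. We assume also that the true model is \emph{coupled}: there are $\beeta,\beeta'\in S_Y^k$ such that $f(x|\bx,\beeta)\ne f(x|\bx,\beeta')$ on a set of $(x,\bx)$ of positive measure.

The source may have any memory and any private randomness, but it learns about the target only through a known \emph{sensor} $Z_t=\phi(X_t)$. A constant $\phi$ means no feedback, the identity means full feedback, and in between $\phi$ may quantise the target or read some of its components. Formally, a \emph{driver} has an internal state $\Sigma_t$ which determines $Y_t$. Given the past of $(\bX,\boldsymbol\Sigma)$, the output $X_t$ is drawn from the model, after which $\Sigma_t$ is drawn from a law depending only on $(\Sigma_{t-1},Z_t)$. The joint process is taken to be stationary. For $L\ge k$ the $L$-lag TE from $\bY$ to $\bX$ is
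\begin{equation}
	\TE_L\equiv\HH(X_t|\bX^L_t)-\HH(X_t|\bX^L_t,\bY^L_t)=\HH(X_t|\bX^L_t)+\EE\log f(X_t|\bX^k_t,\bY^k_t)\,. \label{eq:te}
\end{equation}
It lies in $[0,2b]$, and decreases as $L\to\infty$ to the \emph{TE rate} $\TE$. If $\mathcal G$ is any information about the past of $(\bX,\boldsymbol\Sigma)$ that includes all earlier outputs, then since conditioning reduces entropy,
\begin{equation}
	\TE_L\ge\TE\ge\EE\log\frac{f(X_t|\bX^k_t,\bY^k_t)}{p(X_t|\mathcal G)}\,. \label{eq:mono}
\end{equation}
The logarithm here has non-negative conditional mean given $\mathcal G$.

Uniform statements about a single trajectory need a mixing condition. Let $\beta(j)$ be the total variation distance between the joint law of $(X_t,Y_t)_{t\le0}$ and $(X_t,Y_t)_{t\ge j}$ and the product of their laws. We write $\DD_\tau$ for the class of drivers with $\beta(j)\le e^{1-j/\tau}$ for all $j$. Membership will be checked by \emph{Doeblin's criterion}. Suppose that $(\bX,\bY)$ is a function of a Markov chain whose $j_0$-step transition laws all dominate $c$ times one probability measure. Then from any start the chain is within $(1-c)^{\lfloor j/j_0\rfloor}$ of its unique stationary law after $j$ steps, and the driver belongs to $\DD_\tau$ for $\tau\ge j_0/c$.

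Until further notice the sensor is \emph{finite}: it takes finitely many values, each on a set of positive measure. The target and source may still be continuous. A \emph{window} of length $\ell$ consists of outputs $\bx=(x_1,\ldots,x_\ell)$, an initial state $s=(x_{1-k},\ldots,x_0)$, inputs $\by=(y_{1-k},\ldots,y_{\ell-1})$ and sensor readings $\bz=\phi(\bx)$. From the model alone we may calculate
\begin{equation}
\begin{split}
	W(\bx|s,\by)&\equiv\prod_{t=1}^\ell f(x_t|\bx^k_t,\by^k_t)\,,\qquad
	g(\bz|s,\by)\equiv\int_{\phi(\bx)=\bz}W(\bx|s,\by)\,d\mu^\ell\,,\\
	V(\bx|s,\by,\bz)&\equiv\mathbf 1\{\phi(\bx)=\bz\}\,W(\bx|s,\by)/g(\bz|s,\by)\,.
\end{split} \label{eq:WgV}
\end{equation}
The initial state enters at most $k$ factors of $W$, so with $\kappa\equiv e^{2bk}$ we have, for all $s,s'$,
\begin{equation}
	W(\bx|s,\by)\le\kappa\,W(\bx|s',\by)\,,\qquad g(\bz|s,\by)\le\kappa\,g(\bz|s',\by)\,. \label{eq:state}
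\end{equation}
If a window is cut into two consecutive windows, on which $g$ takes the values $g_1$ and $g_2$, then integrating over the second and applying \eqref{eq:state} gives
\begin{equation}
	|\log g-\log g_1-\log g_2|\le\log\kappa\,. \label{eq:mult}
\end{equation}

A \emph{strategy} is a map $u$ from $\bz$ to $\by$ in which $y_t$ depends only on $z_1,\ldots,z_t$ (and is constant for $t\le0$). Fixing the past of a driver, and the randomness that it will use during the window, fixes a strategy. The window is therefore generated by drawing $v=(s,u)$ from some law $\nu$, and then drawing $\bX^\ell$ from the density $W_v(\bx)\equiv W(\bx|s,u(\phi(\bx)))$. Given $v$, the readings have probabilities $g_v(\bz)\equiv g(\bz|s,u(\bz))$. Given $v$ and the readings, the outputs have density $V$, which involves $v$ only through the observable pair $(s,\by)$. The density of the outputs is thus
\begin{equation}
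	p(\bx)=\int W_v(\bx)\,\nu(dv)=\EE\,V(\bx|s,\by,\bz)\,, \label{eq:mix}
\end{equation}
where the expectation is over the $(s,\by,\bz)$ of a random window. For any $\nu$ we define the \emph{loop information} of the window to be the random variable
\begin{equation}
	\iota_\ell\equiv\log\frac{V(\bX^\ell|s,\by,\bZ^\ell)}{p(\bX^\ell)}=\log\frac{W_v(\bX^\ell)}{p(\bX^\ell)}+\log\frac1{g_v(\bZ^\ell)}\,. \label{eq:iota}
\end{equation}
By \eqref{eq:reg} and finiteness of the sensor, both terms are at most $C\ell$ in modulus.

Suppose that $(\bX,\bY)$ is ergodic. The Shannon--McMillan--Breiman theorem for densities \cite{Barron} says that $-\ell^{-1}\log p(\bX^\ell)$ converges almost surely to $\lim_L\HH(X_t|\bX^L_t)$. The ergodic theorem applies to $\log W$, and by \eqref{eq:mult} the subadditive ergodic theorem \cite{Kingman} applies to $\log(\kappa g)$. Hence, almost surely and in mean,
\begin{equation}
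	\frac1\ell\log\frac{W_v}p\to\TE\,,\qquad\frac1\ell\log\frac1{g_v}\to\BF\,,\qquad\frac{\iota_\ell}\ell\to\LI\equiv\TE+\BF \label{eq:rates}
\end{equation}
for a constant $\BF\ge0$. This is the rate at which the target's own noise flows back through the sensor. We call $\LI$ the \emph{loop rate} of the driver; its decomposition is an instance of the conservation law for directed information \cite{Massey}.

Eq.~\eqref{eq:mix} shows how to repair the null likelihood: the source should be integrated out against its empirical distribution. Mixtures of this kind appear, without feedback, in \cite{Goldfeld,Reinhardt}. Given $n$ consecutive observations of $(\bX,\bY)$, we extract three groups of $m$ windows of length $\ell=L+1$, with gaps of $\lceil3\tau\log n\rceil$ between windows and with $m\ge2$ as large as possible. On the first group we maximise the likelihood of the final outputs over a fixed $1/m$-net $\Theta_m\subseteq\Theta$ of size polynomial in $m$, obtaining $\hbtheta$. From the second group we form
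\begin{equation}
	\hat p(\bx)\equiv\frac1m\sum_{i=1}^mV(\bx|s_i,\by_i,\bz_i;\hbtheta)\,. \label{eq:phat}
\end{equation}
Let $\tilde p(x_\ell|\bx^L)$ be the conditional density of the final output under $\hat p$, taken to be $1$ where undefined and truncated to $[e^{-b},e^b]$. The \emph{integrated TE estimator} is the log-likelihood ratio
\begin{equation}
	\TEE_L\equiv\frac1m\sum_{\text{third group}}\log\frac{f(x_\ell|\bx^k_\ell,\by^k_\ell;\hbtheta)}{\tilde p(x_\ell|\bx^L)}\,. \label{eq:est}
\end{equation}
It requires no knowledge of $\sbtheta$, and none of the driver beyond $\phi$ and $\tau$.

We now bound its error for a driver in $\DD_\tau$. The joint law of the windows is within $3m\,e\,n^{-3}$ of the product law, and $|\TEE_L|\le2b$, so at a cost $O(n^{-2})$ we may take the windows to be independent. Write $f_\btheta$ for the model density at the final step of a window, and put $\rho(\btheta)\equiv\EE\sqrt{f_\btheta/f}$. Comparing $\hbtheta$ with the net point nearest to $\sbtheta$ shows that the product of $f_\hbtheta/f$ over the first group is at least $e^{-b}$. Arguing as in \cite{BarronCover},
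\[
	e^{-b/2}\,\EE\,\rho(\hbtheta)^{-m}\le\sum_{\btheta\in\Theta_m}\rho(\btheta)^{-m}\,\EE\prod\sqrt{f_\btheta/f}=|\Theta_m|\,.
\]
Let $\zeta$ be the $L^1$ distance between $f_\hbtheta$ and $f$, averaged over an independent stationary history. Since $\zeta^2\le-8\log\rho(\hbtheta)$, Jensen's inequality gives $\EE\zeta\le C\sqrt{(\log m)/m}$.

Recall that if two joint laws are at $L^1$ distance $\Delta$, their conditional laws are at mean $L^1$ distance at most $2\Delta$. Changing the factors of $W_v$ from $\sbtheta$ to $\hbtheta$ one at a time, starting with the last, moves $W_v$ by at most $\ell\zeta$ on average over $v$. As $V$ is a conditional density of $W_v$, the function $\check p$ defined by \eqref{eq:phat} with $\sbtheta$ in place of $\hbtheta$ satisfies $\EE\|\hat p-\check p\|\le2\ell\,\EE\zeta$. To compare $\check p$ with $p$ we use the soft-covering argument \cite{HanVerdu}. Fix $N>0$ and split each term of $\check p(\bx)$ according to whether $V\le Np(\bx)$. By \eqref{eq:mix} the average of the small parts has variance at most $Np(\bx)^2/m$, while the large parts have mean integral $\PP(\iota_\ell>\log N)$. Thus $\EE\|\check p-p\|\le\sqrt{N/m}+2\PP(\iota_\ell>\log N)$.

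Finally, the true conditional density of the final output lies in $[e^{-b},e^b]$, where the logarithm is Lipschitz. Given the first two groups, therefore, \eqref{eq:est} has mean within $C(\zeta+\|\hat p-p\|)$ of $\TE_L$ and standard deviation at most $2b/\sqrt m$. Collecting terms, we have
\begin{prop} \label{prop:est}
For every driver in $\DD_\tau$ and every $N>0$,
\begin{equation}
	\EE|\TEE_L-\TE_L|\le C\left[\PP(\iota_{L+1}>\log N)+\sqrt{\frac Nm}+L\sqrt{\frac{\log m}m}\,\right],
\end{equation}
where $C$ depends only on $b$ and $\Theta$. \qed
\end{prop}

We next ask how large the loop information can be. Let $\Gamma_\ell\equiv\sup_\nu\EE_\nu\iota_\ell$, over all laws of $v=(s,u)$, and define the \emph{loop capacity} of the model and sensor by
\begin{equation}
	\Gamma\equiv\liminf_{\ell\to\infty}\Gamma_\ell/\ell\,. \label{eq:Gamma}
\end{equation}
We adapt the usual proof of the strong converse for channels. Fix a length $j$ and $\alpha\in(0,1)$, and choose $\nu$ with $\EE_\nu\iota_j\ge\Gamma_j-\alpha^2$. Let $q$ be its output density, and let $G(v)$ be the mean of $\log[W_v/(g_vq)]$ under $W_v$. The law $\nu'=(1-\alpha)\nu+\alpha\delta_v$ has an output density whose Kullback--Leibler divergence from $q$ is at most its $\chi^2$ divergence, and so at most $\alpha^2e^{2bj}$. Hence
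\[
	\Gamma_j\ge\EE_{\nu'}\iota_j\ge(1-\alpha)(\Gamma_j-\alpha^2)+\alpha G(v)-\alpha^2e^{2bj}\,,
\]
and for small $\alpha$ we obtain $G(v)\le\Gamma_j+1$ for \emph{every} $v$.

Now cut a long window, generated by any law, into pieces of length $j$ and a remainder. Given $v$ and the earlier outputs, the $i$th piece is generated by some pair $v_i$. By \eqref{eq:mult},
\[
	\iota_\ell\le\sum_i\log\frac{W_{v_i}}{g_{v_i}\,q}+\frac\ell j\log\kappa+Cj+\log\frac{\prod_iq}{p(\bX^\ell)}\,,
\]
where the $i$th term or factor is evaluated on the $i$th piece. The summands are bounded and have conditional means at most $\Gamma_j+1$, so the Azuma--Hoeffding inequality applies to their sum. By Markov's inequality the last term exceeds $\delta\ell/3$ with probability at most $e^{-\delta\ell/3}$. Choosing $j$ with $(\Gamma_j+1+\log\kappa)/j<\Gamma+\delta/3$, we find that for each $\delta>0$ and all large $\ell$,
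\begin{equation}
	\sup_\nu\PP_\nu\big(\iota_\ell>(\Gamma+\delta)\ell\big)\le e^{-c\ell}\,. \label{eq:tail}
\end{equation}
Since $|\iota_\ell|\le C\ell$, it follows that \eqref{eq:Gamma} is a limit. By \eqref{eq:rates}, every ergodic driver has $\LI\le\Gamma$.

Conversely, take $\nu$ with $\EE_\nu\iota_\ell\ge\Gamma_\ell-1$. As $\ell\to\infty$ the bounded variable $\iota_\ell/\ell$ has mean tending to $\Gamma$, so by \eqref{eq:tail} it tends to $\Gamma$ in probability. Consider the periodic driver which, in each period, draws a new strategy from the $u$-marginal of $\nu$, plays it (this takes $\ell+k-1$ steps), and then plays $\beeta$ or $\beeta'$ according to a fair coin. Doeblin's criterion applies from one period to the next, so with a uniformly random phase this driver has a stationary ergodic version.

Condition on the phase and on all outputs before the window on which a strategy acts. At most $k-1$ of those outputs depend on the strategy, so its conditional law is within a factor $\kappa$ of its law under $\nu$. By \eqref{eq:state}, the conditional law of $(u,\bX^\ell)$, the conditional density of $\bX^\ell$, and the values of $W$ and $g$ are then all within constant factors of their counterparts under $\nu$. The conditional version of \eqref{eq:iota} therefore has mean $\Gamma\ell-o(\ell)$. Let $\mathcal G$ consist of the phase and the earlier outputs. By \eqref{eq:mono}, $\TE$ times the period is at least the mean of the first term of this conditional version. By \eqref{eq:mult}, $\BF$ times the period is at least the mean of the second, less a constant. Hence $\LI\ge\Gamma-o(1)$. Moreover $\TE>0$. Indeed at the last step of a period both outcomes of the coin have positive probability given $\mathcal G$, the history $\bX^k_t$ has positive density, and the model is coupled, so this step contributes a positive amount to \eqref{eq:mono}. We have shown
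\begin{prop} \label{prop:cap}
The loop capacity is the supremum of $\LI$ over ergodic drivers, and the supremum is unchanged if we require $\TE>0$. Moreover $\Gamma_\ell/\ell\to\Gamma$, and \eqref{eq:tail} holds. \qed
\end{prop}

Our lower bound needs one algebraic fact, a form of the moment matching used by Raskhodnikova et al.\ \cite{RRSS} and by Valiant and Valiant \cite{VV} for independent samples. For integers $J,K\ge2$ write
\[
	\prod_{r=2}^J(K^r-x)=\sum_ic_ix^i\,,\qquad S\equiv\sum_i|c_i|K^i=\prod_{r=2}^J(K^r+K)\,.
\]
The $c_i$ are integers, $\sum_ic_i(K^i)^r=0$ for $2\le r\le J$, and $c_0/S\to1$ as $K\to\infty$. For each $i$ take $|c_i|$ copies of the number $K^i/S$, and put them in one of two lists according to the sign of $c_i$. This gives
\begin{prop} \label{prop:weights}
For every $J\ge2$ and $\alpha\in(0,1)$ there are finite lists $(w_i)$ and $(w'_i)$ of positive numbers with
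\[
	1-\alpha\le\sum_iw_i\le1\,,\qquad\sum_iw'_i\le\alpha\,,\qquad\sum_iw_i^r=\sum_i(w'_i)^r
\]
for $r=2,\ldots,J$. \qed
\end{prop}

We can now state the main result. The \emph{total error} of a (possibly randomised) test between two classes of drivers is the sum of its worst-case error probabilities on the two classes. A test which ignores the data has total error $1$. Tests see $n$ consecutive values of $(\bX,\bY)$ and may use $\sbtheta$.
\begin{theo} \label{theo:main}
Let the model be coupled and satisfy \eqref{eq:reg}. In (a) and (b) let the sensor be finite, fix $R>0$, and let $L\to\infty$ with $n=\lceil e^{RL}\rceil$, $\tau/L\to\infty$ and $\log\tau=o(L)$.
\begin{itemize}
\item[(a)] If $R>\Gamma$, then $\sup_{\DD_\tau}\EE|\TEE_L-\TE_L|\le e^{-cL}$ for large $L$. For any $R$, we have $\EE|\TEE_L-\TE|\to0$ for each fixed exponentially $\beta$-mixing driver with $\LI<R$.
\item[(b)] If $R<\Gamma$, there are ergodic drivers with $\LI>R$ and positive TE rate. Let $T$ be the TE rate of any one of them, and let $0<\veps<T/2$. Within $\DD_\tau$, every test of $\TE_L\le\veps$ against $\TE_L\ge T-\veps$ has total error at least $1-o(1)$. Consequently every estimator of $\TE_L$ has worst-case mean absolute error at least $T/2-o(1)$.
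\item[(c)] If instead the law of $\phi$ under $\mu$ has no atoms, there are $T_0>0$ and $\tau_0$ such that, for every $n$ and every $L\ge k$, every test of $\TE_L=0$ against $\TE_L\ge T_0$ within $\DD_{\tau_0}$ has total error at least $1$.
\end{itemize}
\end{theo}
\noindent For Theorem~\ref{theo:main}a, note that $m=e^{RL-o(L)}$ and apply Proposition~\ref{prop:est} with $N=e^{R'L}$. The first claim follows from \eqref{eq:tail} on taking $\Gamma<R'<R$, and the second from \eqref{eq:rates} on taking $\LI<R'<R$.

We turn to Theorem~\ref{theo:main}b, whose first sentence is contained in Proposition~\ref{prop:cap}. The idea is as follows. A driver that sends new random messages through the model transfers information. A driver that looks each message up in a random table, indexed by recent messages and sensor readings, transfers almost none, because the index can be recovered from the target's own past. To someone who does not know the table, the two look alike until an index is repeated. This alone would reach only the birthday bound $R<\LI/2$. To reach $\LI$ we mix a bounded number of tables, with weights chosen so that the repetitions are uninformative too. The use of messages and fed-back noise as randomness common to both ends of a channel comes from \cite{AD2,AZ}.

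Let the given driver have rates $T$, $B$ and $I=T+B>R$. Choose $0<\delta<\veps/2$, an integer $d\ge1$, a number $R'$ and an integer $J\ge2$ such that
\begin{equation}
	R<R'<\frac d{d+2}(I-2\delta)\,,\qquad(J+1)R<JR'\,. \label{eq:choice}
\end{equation}
Then choose $\alpha\in(0,1)$ and an integer $\Lambda>d+3$ such that
\begin{equation}
	2b\Big(\alpha+\frac{2d+3}\Lambda\Big)<\veps\,,\qquad(1-\alpha)\Big(1-\frac{d+3}\Lambda\Big)(T-\delta)>T-\veps\,. \label{eq:choice2}
\end{equation}
None of these depends on $L$. A \emph{block} is a run of $D\equiv\lfloor L/(d+2)\rfloor$ steps in which one strategy of length $\ell=D-k+1$ is played.

We first construct a code. Let $\lambda$ be the law of the given driver's strategy on a window of length $\ell$, and fix a state $s_0$. By \eqref{eq:state}, the limits \eqref{eq:rates} still hold in probability when $\nu$ is replaced by $\delta_{s_0}\times\lambda$. Draw $M\equiv\lceil e^{\ell(T-\delta)}\rceil$ strategies $u_1,\ldots,u_M$ independently from $\lambda$, play $u_a$ for a uniformly random \emph{message} $a$, and decode $a$ from the outputs by maximising $W_{(s_0,u_a)}$. Given the strategy played and the outputs, Markov's inequality bounds the probability of a decoding error by $Mp/W_v$, which tends to zero in probability. Call the pair $(a,\bz)$ \emph{rare} if $g_{(s_0,u_a)}(\bz)\le e^{-\ell(B-\delta)}$, and call the block \emph{good} if it is decoded correctly and its pair is rare. By \eqref{eq:rates} a block is good with probability $1-o(1)$ on average over codes, and we fix a code for which this is so. By \eqref{eq:state}, \emph{whatever happened before the block}, a uniformly random message gives
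\begin{equation}
	\PP(\text{the block is not good})=o(1)\,,\qquad
	\PP\big(\text{its pair is }(a,\bz)\big)\le\kappa\,e^{-\ell(I-2\delta)} \label{eq:code}
\end{equation}
for each rare $(a,\bz)$.

Our drivers alternate between \emph{epochs} of $\Lambda$ blocks and \emph{pauses}. During a pause the input is a fixed symbol, the driver retains no memory, and the pause ends with probability $1/L$ at each step. For large $L$, pauses take up a fraction at most $(d+3)/\Lambda$ of the time. The \emph{context} of the $j$th block of an epoch, for $j>d$, consists of $j$ together with the pairs $(a,\bz)$ of the preceding $d$ blocks. It is rare if all these pairs are rare. Since it includes $j$, no context occurs twice in one epoch.

Take either list of weights from Proposition~\ref{prop:weights}, and for each index $i\ge1$ of the list a \emph{table} $\sigma_i$ which maps contexts to messages. Each epoch independently receives a \emph{label}, equal to $i$ with probability the $i$th weight and to $0$ with the remaining probability. If the label is $i\ne0$ and a block has a rare context, its message is read from $\sigma_i$. All other messages are drawn independently and uniformly. For fixed tables this defines a driver, since the target is consulted only through the sensor. We make the table entries independent and uniform, and so obtain two random drivers, one from $(w_i)$ and one from $(w'_i)$. The \emph{free} driver is the one whose labels are all $0$.

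All of these belong to $\DD_\tau$ for large $L$. The internal state and the last $k$ inputs and outputs form a Markov chain. From any start, the current epoch ends within $\Lambda L/3$ steps. With probability at least $(1-1/L)^{\Lambda L}\ge c$ the ensuing pause lasts until step $\Lambda L$, and the last $k$ outputs then have density at least $e^{-bk}$. Doeblin's criterion thus holds with $j_0=\Lambda L$, uniformly in the tables.

With the weights $(w'_i)$ the TE is large. In \eqref{eq:mono} let $\mathcal G$ consist of all earlier outputs, the label, the position in the epoch, and the inputs before the current block. Over a block with label $0$ the terms of \eqref{eq:mono} add up, by the chain rule, to the conditional mutual information between its message and its outputs. By \eqref{eq:code} and Fano's inequality this is at least $(1-o(1))\log M$. The other steps contribute non-negative amounts, and label $0$ has probability at least $1-\alpha$. By \eqref{eq:choice2}, for large $L$ and all tables,
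\begin{equation}
	\TE_L\ge T-\veps\,. \label{eq:high}
\end{equation}

With the weights $(w_i)$ the TE is small. Fix the tables, and let $\Phi_t$ record the label and the position of step $t$ in its epoch, or the fact that the driver is pausing. In $D$ steps at most one epoch ends and at most one begins, so $(\Phi_1,\ldots,\Phi_D)$ takes a number of values polynomial in $L$. By the chain rule and stationarity,
\begin{align}
	D\,\HH(X_t|\bX^L_t)&\le\HH(X_1,\ldots,X_D|X_{D-L},\ldots,X_0)\notag\\
	&\le D\,\HH(X_t|\bX^{L-D}_t,\Phi_t)+C\log L\,. \label{eq:side}
\end{align}
As $L-D\ge(d+1)D$, the history $\bX^{L-D}_t$ covers the current block so far and the $d$ blocks before it. From it and $\Phi_t$ we may decode those blocks, form the context, look up the current message, and so compute a guess $\hat\bY$ of $\bY^k_t$. Using $f(\cdot|\bX^k_t,\hat\bY)$ as a predictive density to bound the last entropy in \eqref{eq:side}, we get from \eqref{eq:reg} and \eqref{eq:te}
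\[
	\TE_L\le2b\,\PP(\hat\bY\ne\bY^k_t)+o(1)\,.
\]
The guess can be wrong only in a pause, in the first $d$ blocks of an epoch, in an epoch with label $0$, or in an epoch containing a block that is not good. The first three events have total probability at most $\alpha+(2d+3)/\Lambda$. For the fourth, note that earlier events enter only the first $k$ output densities of an epoch. Hence, for fixed tables,
\begin{equation}
	\text{law of an epoch given its past}\ \le\ \kappa\times\text{law of an epoch started from a fixed history}\,. \label{eq:dom}
\end{equation}
On average over the tables, the epoch on the right has the messages and outputs of the free driver, because it consults no entry twice. By \eqref{eq:code} the probability of the fourth event has mean $o(1)$. So, by Markov's inequality and \eqref{eq:choice2},
\begin{equation}
	\TE_L\le\veps\quad\text{for all but a fraction $o(1)$ of the tables}\,. \label{eq:low}
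\end{equation}

It remains to show that the two random drivers generate almost the same data. Start each at time $-n$, at the beginning of an epoch and from a fixed history. By Doeblin's criterion this changes the law of the observations at times $1,\ldots,n$ by $o(1)$. Those observations are a function of the \emph{record} of the first $n$ epochs and pauses, by which we mean all outputs, messages and pause lengths, but not the labels or tables. Join two of these epochs if they show a common rare context, and let $\Omega$ be the event that every connected component of the resulting graph has at most $J$ vertices. This event is determined by the record.

For given labels and tables, the density of the record relative to the free driver is a product over the blocks at which a table is consulted. Each factor is $M$ if the message agrees with the table and $0$ if not. Averaging over the tables, an entry consulted $r\ge1$ times contributes
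\[
	M^{r-1}\,\mathbf 1\{\text{the $r$ messages concerned are equal}\}\,,
\]
which is $1$ when $r=1$. The averaged density therefore factorises over components. Each factor depends on the labels only through the partition of the component in which epochs are grouped together when they share a non-zero label. Labels are independent, so the factorisation survives averaging over them.

Now let $\Pi$ be any partition of a component. With the weights $(w_i)$, the probability that the label partition is equal to or coarser than $\Pi$ is
\[
	\prod_{A\in\Pi,\ |A|\ge2}\ \sum_iw_i^{|A|}\,,
\]
and similarly with $(w'_i)$. By M\"obius inversion these probabilities determine the law of the label partition. For a component with at most $J$ vertices they are the same for both lists, by Proposition~\ref{prop:weights}. \emph{The two laws of the record thus coincide on $\Omega$}, and their total variation distance is at most the probability, under either, that $\Omega$ fails.

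If $\Omega$ fails, some $J+1$ distinct epochs can be listed so that each after the first is joined to one listed before it. Fix such a list, which need not be in temporal order. By \eqref{eq:dom}, at the cost of a factor $\kappa^{J+1}$ we may suppose that these epochs are independent given the tables and start from a fixed history. We may then generate them in the order listed, drawing table entries only as they are consulted. Until a new epoch shows a rare context already shown by a listed predecessor, it consults only new entries and so evolves as under the free driver. There are at most $J\Lambda$ such contexts. By \eqref{eq:code} and \eqref{eq:choice}, the free driver produces any one of them with probability at most $\kappa^de^{-d\ell(I-2\delta)}\le e^{-R'L}$ for large $L$. Summing over lists and using \eqref{eq:choice} again,
\[
	\PP(\Omega\text{ fails})\le(\kappa n)^{J+1}\big(J\Lambda\,e^{-R'L}\big)^J\to0\,.
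\]
With \eqref{eq:high} and \eqref{eq:low} this proves the claim about tests. Given any estimator $\widetilde\TE$, apply that claim to the test which rejects with probability $(\widetilde\TE-\veps)/(T-2\veps)$, truncated to $[0,1]$. The worst-case mean error of $\widetilde\TE$ is then at least $T/2-\veps-o(1)$. As $\veps$ is arbitrary, Theorem~\ref{theo:main}b is proved.

For Theorem~\ref{theo:main}c a single reading can serve as the context; hiding one variable in the fine structure of another is the device of Shah and Peters \cite{ShahPeters}. Let $A\subseteq S_Y$ be the finite set of symbols occurring in $\beeta$ and $\beeta'$, and let the first driver be iid and uniform on $A$. Given all earlier outputs, both $\bY^k_t=\beeta$ and $\bY^k_t=\beeta'$ have positive probability. Since the model is coupled, this driver has a TE rate $T_0>0$, and $\TE_L\ge T_0$ for all $L$. Next partition the range of $\phi$ into $N$ cells of equal $\mu$-probability, and let $Y_t=\sigma(\text{cell of }Z_t)$, where the values of $\sigma$ are independent and uniform on $A$. For each $\sigma$ we have $\TE_L=0$, because $Y_t$ is a function of $X_t$.

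All these drivers satisfy Doeblin's criterion with $j_0=k$ and $c=e^{-bk}$, so they lie in $\DD_{\tau_0}$ for $\tau_0=ke^{bk}$. Start them from a fixed history at time $-j$. On average over $\sigma$, the second driver evolves like the first until a cell is visited twice, and each step visits a given cell with conditional probability at most $e^b/N$. The two laws of the stationary observations are therefore within $2e^{1-j/\tau_0}+(n+j)^2e^b/N$ in total variation. Letting $N\to\infty$ and then $j\to\infty$ completes the proof. \qed

\medskip
The last argument also applies to the Gaussian partial model $X_t=a_1X_{t-1}+a_2Y_{t-1}+\veps_t$ with $|a_1|<1$, $a_2\ne0$ and full feedback, although this violates \eqref{eq:reg}. Take $A=\{0,1\}$ and let the cells be intervals of length $1/N$. Doeblin's criterion is replaced by Harris' theorem \cite{HM}, which gives geometric convergence from a drift condition and minorisation on sublevel sets. Both hold for the function $|x|$, uniformly in $\sigma$, because the inputs are bounded. So even in the standard setting of Granger causality, knowing the regression exactly does not make the TE uniformly estimable.

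\emph{Without feedback}, $g=1$ and $\LI=\TE$, and $\Gamma$ is the Shannon capacity of the model regarded as a channel from source to target. The estimator \eqref{eq:est} then needs only $e^{\TE L+o(L)}$ observations, however large the state spaces, so weak coupling permits long histories. Here the transition is from no information to complete information. We have $\EE\iota_{L+1}=\sum_{j=0}^L[\HH(X_t|\bX^j_t)+\EE\log f]$, a sum of non-increasing terms, so that $0\le\TE_L\le\Gamma_{L+1}/(L+1)$ for every driver. In Theorem~\ref{theo:main}b we may take $T$ arbitrarily close to $\Gamma$. Hence
\begin{equation}
	\inf_{\widetilde\TE}\ \sup_{\DD_\tau}\ \EE|\widetilde\TE-\TE_L|\ \longrightarrow\
	\begin{cases}\Gamma/2&\text{if }R<\Gamma\,,\\0&\text{if }R>\Gamma\,.\end{cases} \label{eq:allornothing}
\end{equation}
Below capacity, no estimator improves asymptotically on the constant guess $\Gamma/2$.

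With \emph{full feedback} and a finite target space, $\iota_\ell$ is minus the log-probability of the output word. The loop rate is then the Shannon entropy rate of $\bX$, and $\Gamma$ is the largest entropy rate that a source can induce. In this case $\hat p$ is simply the empirical distribution of the target's words. The model plays no part in the null likelihood, and Theorem~\ref{theo:main}b shows that no use of it could lower the worst-case exponent.

For a \emph{memoryless} model $f(x_t|y_{t-1})$ the density $V$ is a product. Subadditivity of entropy bounds $\EE\iota_\ell$ by the sum over $t$ of the mutual information between $(Y_{t-1},Z_t)$ and $X_t$, with equality for iid inputs. Writing $\mathbf I$ for mutual information, we obtain
\begin{equation}
	\Gamma=\sup\,\big[\mathbf I(Y;X)+\HH(Z|Y)\big]\,, \label{eq:single}
\end{equation}
where the supremum is over the law of a single input $Y$. For finite alphabets the two extreme cases, $\max\mathbf I(Y;X)$ and the maximal Shannon entropy of $X$, are the capacities for randomised \emph{identification} without and with feedback \cite{AD1,AD2}. The general expression appears as a bound for identification with imperfect feedback in \cite{AZ}. Feedback does not raise the largest TE rate that a memoryless model can carry, but it can greatly raise the cost of measuring it.

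The binary example of \cite{BB} illustrates both the problem and its resolution. There $X_t$ copies $Y_{t-1}$ with probability $\theta$, and $Y_t$ copies $X_{t-1}$ with probability $\psi$; otherwise each is a fair coin. Put
\[
	\gamma(\theta)\equiv\tfrac12(1+\theta)\log(1+\theta)+\tfrac12(1-\theta)\log(1-\theta)\,.
\]
The one-parameter partial model for $\bX$ is identifiable and well specified at every order. Its nested null model is $\theta=0$, and at every order the nested log-likelihood ratio estimator converges to $\gamma(\theta)=\TE_1$. But the process splits into two independent interleaved chains, in which $X_t$ copies $X_{t-2}$ with probability $\theta\psi$, so that $\TE_2=\gamma(\theta)-\gamma(\theta\psi)$. At the values $\theta=0.4$ and $\psi=0.6$ used in \cite{BB}, the two-lag estimator tends to $0.0823$, whereas $\TE_2\approx0.0532$.

Now let the source be arbitrary. By \eqref{eq:single}, $\Gamma=\gamma(\theta)$ without feedback and $\Gamma=\log2$ with it. In both cases $\TE_L\le\gamma(\theta)$, and a fair iid source attains $\TE=\gamma(\theta)$ and $\LI=\Gamma$ together. The minimax error therefore jumps from $\gamma(\theta)/2$ to $0$ as $R$ crosses $\Gamma$. At $\theta=0.4$, a long record supports about $12.2\log n$ lags if feedback can be ruled out, and about $1.44\log n$ if it cannot. If the model consists of $r$ such channels in parallel and the sensor reads $j$ of them, then $\Gamma=j\log2+(r-j)\gamma(\theta)$.

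The theorem has limits which should be kept in view. It locates the threshold to first order in the exponent, so the figures above are no guide to short records, and parts (a) and (b) are proved only under \eqref{eq:reg}. The sources in the lower bound are contrived, with memory comparable to $L$. Their role is to show that one cannot pass the threshold without assumptions on the source, which a partial model is meant to avoid. Nor does the theorem bear on the $\chi^2$ test of \cite{BB} as a test of whether $f$ depends on the source. It shows that rejection by that test, however decisive, does not by itself bound the TE away from zero.

In summary, transfer entropy in a partial model is estimated by a log-likelihood ratio once the source is integrated out of the null likelihood. The resulting estimator attains the best possible sample-size exponent, and that exponent is the capacity of the whole loop. In the memoryless case it charges the fed-back part of the target at its entropy, and the rest only at the further information it receives from the source.

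Finally, it would be of interest to allow a \emph{noisy} sensor. Its readings can no longer be recovered from the target, so our lower bound does not extend as it stands. We do not know whether the threshold is then still an identification capacity.

\end{document}
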